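# Proving Termination With and Without Domain Theory

Claude

*Autonomous unpublished manuscript*

Paulson proved the termination of two normalization functions in LCF, proved it again without domain theory, and suggested that domains may be dispensable even in hard cases [15]. This paper proves a general form of that suggestion, for a formulation of the logic of Cambridge LCF. A first-order program on numbers, nested or not, can be proved total in that logic if and only if constructive arithmetic proves its *recursion relation* well-founded. The LCF proof may use higher types, lazy data and reflexive domains.

Four principles of domain theory are then compared: (1) the least fixed-point rule, (2) Scott's fixed-point induction, (3) induction on admissible formulas, (4) the last together with limits of all definable chains. For every PCF program from numbers to numbers, they prove termination exactly when $I\Sigma_1$, $I\Sigma_2$, Peano arithmetic and second-order arithmetic respectively do. Thus Scott's rule does not follow from the least fixed-point rule, and Scott's quantifier-free logic cannot prove the termination of a short, obviously total program.

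# Contents

1. A question about termination proofs
2. Four versions of the Logic of Computable Functions
3. Arithmetic inside LCF
4. LCF inside arithmetic
5. From domain theory to recursion relations
6. Programs that use higher types
7. Scott's logic revisited
8. Programs that separate the logics
9. Conclusions

Appendix: recursive data types

# 1 A question about termination proofs

Boyer and Moore [2] normalize conditional expressions by a function whose difficult clause is

$$norm(If(If(u,v,w),y,z)) = norm(If(u,\,If(v,y,z),\,If(w,y,z))).$$

Paulson [15] compared two proofs that it terminates. One is in LCF, a logic of partial functions. The other shows constructively that the relation between an argument and the arguments of its recursive calls is well-founded. The proofs turned out to correspond, and they suggested a variant of *norm* defined by structural recursion of higher type. He found a looser correspondence for a version with nested recursion.

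Does every LCF termination proof have such counterparts? More generally, how much does domain theory contribute to proving termination? The answer depends on which of its principles are assumed.

| Logic | Principle | Arithmetic $A_i$ | Functions |
|---|---|---|---|
| $L_1$ | least fixed-point rule (Park) | $I\Sigma_1$ | primitive recursive |
| $L_2$ | fixed-point induction on inequations (Scott) | $I\Sigma_2$ | multiply recursive |
| $L_3$ | fixed-point induction on admissible formulas (Cambridge LCF) | Peano arithmetic | definable in Gödel's T |
| $L_4$ | $L_3$ with limits of definable chains | second-order arithmetic | definable in Girard's F |

Arithmetic is taken with a symbol for each primitive recursive function. The theory $I\Sigma_n$ has induction for $\Sigma_n$ formulas, or equivalently for $\Pi_n$ formulas. A *program* is a closed term of PCF [18] from numbers to numbers. It may use any higher types internally, and is evaluated by name as in section 6. Finite data, such as conditional expressions, are coded as numbers.

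**Main Theorem.** For each $i$, the logic $L_i$ proves that a program is total if and only if $A_i$ proves that its evaluation always terminates. The functions computed by these programs are exactly those in the last column.

Section 5 relates $L_3$ to recursion relations. Section 7 shows that the first two rows also hold for quantifier-free calculi in Scott's original style.

The strength of several other logics of programs is known. Feferman [4] designed logics as strong as Peano arithmetic and as primitive recursive arithmetic. Stärk [23], Kahle and Studer [9], and Leivant [11] give logics of partial or lazy programs that are bounded by Peano arithmetic. The third row is what their work would lead one to expect. I know of no earlier determination of the first two rows. The gap between them contrasts with Ésik's theorem that Park's rule is complete for the equational laws of first-order fixed points [3].

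# 2 Four versions of the Logic of Computable Functions

The types are $tr$ (truth values), $\iota$ (numbers) and function types $\sigma\to\tau$. Proofs may also use the recursive data types described in the appendix. Terms are typed $\lambda$-terms. The constants are $\bot$, the fixed-point operator $Y$ and the conditional, at every type, together with $tt$, $\mathit{ff}$, $0$, $succ$, $pred$ and an equality test $=$ of type $\iota\to\iota\to tr$.

Formulas are built from *inequations* $s\sqsubseteq t$ in classical first-order logic. Write $s\equiv t$ for $s\sqsubseteq t\wedge t\sqsubseteq s$. For $x$ of type $\iota$, write $x{\downarrow}$ for $(x=x)\equiv tt$, and call such an $x$ a *number*.

The *basic axioms* come in three groups. In the first, $\sqsubseteq$ is reflexive and transitive, with least element $\bot$, and

$$f\sqsubseteq g\wedge x\sqsubseteq y\Rightarrow fx\sqsubseteq gy\qquad(\lambda x.s)t\equiv s[t/x]\qquad Yf\equiv f(Yf)$$

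$$(\forall x.\,fx\sqsubseteq gx)\Rightarrow f\sqsubseteq g\qquad\text{(extensionality).}$$

In the second, each truth value is equivalent to $tt$, $\mathit{ff}$ or $\bot$. The term $\mathbf{if}\ b\ \mathbf{then}\ x\ \mathbf{else}\ y$ is $x$, $y$ or $\bot$ accordingly, and $tt\not\sqsubseteq\mathit{ff}$.

The third group describes numbers:

$$(x=y)\equiv tt\Rightarrow x\equiv y\qquad x\equiv\mathbf{if}\ x=x\ \mathbf{then}\ x\ \mathbf{else}\ \bot$$

$$(\bot=y)\equiv(x=\bot)\equiv\bot\qquad x{\downarrow}\wedge y{\downarrow}\Rightarrow(\mathbf{if}\ x=y\ \mathbf{then}\ tt\ \mathbf{else}\ tt)\equiv tt$$

$$0{\downarrow}\qquad x{\downarrow}\Rightarrow succ\,x{\downarrow}\wedge(succ\,x=0)\equiv\mathit{ff}\qquad succ\,\bot\equiv\bot$$

$$pred\,0\equiv0\qquad pred(succ\,x)\equiv x\qquad YC\equiv\lambda x.x,$$

where $C=\lambda h\,x.\ \mathbf{if}\ x=0\ \mathbf{then}\ 0\ \mathbf{else}\ succ(h(pred\,x))$. Unfolding the last axiom shows that each element of $\iota$ is $\bot$, $0$ or the successor of a number. Also $\iota$ is flat: if $x{\downarrow}$ and $x\sqsubseteq y$, then $tt\sqsubseteq(x=y)$, so $x\equiv y$.

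The logic $L_1$ adds Park's rule [13]:

$$Fg\sqsubseteq g\Rightarrow YF\sqsubseteq g.$$

The logic $L_2$ adds instead Scott's fixed-point induction [21], for conjunctions $\Psi$ of inequations:

$$\Psi(\bot)\wedge(\forall h.\,\Psi(h)\Rightarrow\Psi(Fh))\Rightarrow\Psi(YF).\tag{1}$$

Park's rule follows by taking $\Psi(h)$ to be $h\sqsubseteq g$.

The logic $L_3$ has (1) for all *admissible* formulas. These are built by $\wedge$, $\vee$ and $\forall$ from

- inequations;
- formulas $s\not\sqsubseteq t$, where $h$ is not free in $t$;
- formulas $B(t_1,\ldots,t_r)$, where $r\ge0$, the formula $B(z_1,\ldots,z_r)$ does not contain $h$, and the $t_j$ have flat types.

This is our formulation of Cambridge LCF [16]. The implemented admissibility tests [8, 16] differ in detail. Section 4 isolates the one property of the test that the upper bound needs.

The logic $L_4$ extends $L_3$ by a scheme of limits. A formula $\varphi(k,x)$ *defines a chain* if every number $k$ has some $x$ with $\varphi(k,x)$, and $\varphi(j,x)\wedge\varphi(k,y)\wedge j\le k$ implies $x\sqsubseteq y$. The scheme states that each such chain has a least upper bound, which every function preserves.

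All schemes allow parameters, and there are no further axioms. A term $M$ of type $\iota\to\iota$ is *total* if $\forall x.\,x{\downarrow}\Rightarrow Mx{\downarrow}$.

# 3 Arithmetic inside LCF

Call a formula *positive* if it has the form $t\equiv tt$. Examples are $s{\downarrow}$ and, up to equivalence, $s\equiv y$ for a number $y$.

**Lemma 1.** Induction over numbers holds in $L_1$ for positive formulas, in $L_2$ for inequations, and in $L_3$ for all formulas.

**Proof.** Suppose that $\varphi(0)$ holds and that $\varphi$ passes from each number to its successor. Let $\Psi(h)$ be $\forall x.\,hx{\downarrow}\Rightarrow\varphi(x)$. Then $\Psi(\bot)$ holds vacuously. If $Chx{\downarrow}$, then $x$ is $0$ or is the successor of a number $x'$ with $hx'{\downarrow}$. So $\Psi(h)$ implies $\Psi(Ch)$. It suffices to prove $\Psi(YC)$.

In $L_3$, write $\Psi(h)$ as the admissible formula $\forall x.\,hx\sqsubseteq\bot\vee\varphi(x)$.

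In $L_2$, where $\varphi(x)$ is $u\sqsubseteq v$, write it as the inequation

$$(\lambda x.\ \mathbf{if}\ hx=hx\ \mathbf{then}\ u\ \mathbf{else}\ \bot)\sqsubseteq\lambda x.\,v.$$

In $L_1$, where $\varphi(x)$ is $t\equiv tt$, put $g=\lambda x.\ \mathbf{if}\ t\ \mathbf{then}\ x\ \mathbf{else}\ \bot$. Then $\Psi(g)$ holds, hence $\Psi(Cg)$. Also $Cg\sqsubseteq C(\lambda x.x)\equiv\lambda x.x$. Together these give $Cg\sqsubseteq g$. By Park's rule $x\sqsubseteq gx$, so $\varphi(x)$ holds for every number $x$. Q.E.D.

Each primitive recursive function is now represented by a term. Write its recursion using $Y$, and make the term strict by first testing $x=x$ for each argument. The recursion equations hold by unfolding, and totality follows by positive induction. Each quantifier-free formula $R$ of arithmetic is therefore decided on numbers by a term of type $tr$, and admits induction. Read a sentence of arithmetic in LCF by letting its quantifiers range over numbers.

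**Lemma 2.** For each quantifier-free formula $R(y)$ of arithmetic, with numbers as parameters, there is a term $\mu_R$ for which $L_1$ proves

$$(\exists y.R(y))\Rightarrow\mu_R{\downarrow}\qquad\text{and}\qquad\mu_R{\downarrow}\Rightarrow R(\mu_R).$$

**Proof.** Let $r$ decide $R$. Put $W=\lambda h\,y.\ \mathbf{if}\ ry\ \mathbf{then}\ y\ \mathbf{else}\ h(succ\,y)$, and let $s=YW$ and $\mu_R=s\,0$.

If $R(y)$ holds, positive induction on $j$ gives $s(y\dot-j){\downarrow}$, where $\dot-$ is truncated subtraction. Take $j=y$.

For the second claim put $g=\lambda y.\ \mathbf{if}\ r(sy)\ \mathbf{then}\ sy\ \mathbf{else}\ \bot$. Cases on $ry$ show that $Wgy\sqsubseteq gy$. So $s\sqsubseteq g$, and $s\,0{\downarrow}$ implies $r(s\,0)\equiv tt$. Q.E.D.

**Lemma 3.** $L_i$ proves every first-order theorem of $A_i$, without using recursive data types.

**Proof.** By Lemma 2, every $\Sigma_1$ formula is equivalent to a positive one. A $\Pi_2$ formula therefore says that $t\equiv tt$ for all numbers $y$. This is the inequation $(\lambda y.\,y=y)\sqsubseteq\lambda y.\,t$. Lemma 1 now gives the result for $i\le3$.

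For $i=4$, represent sets by elements $f$ of type $\iota\to tr$, with membership $fx\equiv tt$. Given any formula $\psi(x)$, let $\varphi(k,f)$ say that $f$ returns the truth value of $\psi$ on numbers below $k$, and $\bot$ elsewhere. Such an $f$ exists for each $k$, by induction, and $\varphi$ defines a chain. An upper bound of this chain represents $\{x\mid\psi(x)\}$. Thus full comprehension holds. Q.E.D.

One more fact is needed in section 6. Define $pow$ by recursion, strictly in $k$, so that $pow\,0\,F\,h\equiv h$ and $pow\,(k+1)\,F\,h\equiv F(pow\,k\,F\,h)$. For $s$ of any type $\sigma\to\iota$, the *approximation principle* is

$$s(YF){\downarrow}\Rightarrow\exists k.\ k{\downarrow}\wedge s(pow\,k\,F\,\bot){\downarrow}.\tag{2}$$

**Fact.** $L_2$ proves (2).

**Proof.** Suppose the conclusion fails. Let $\Psi(h)$ be $(\lambda k.\,s(pow\,k\,F\,h))\sqsubseteq\bot$. Then $\Psi(\bot)$ holds; the case $k\equiv\bot$ follows from the case $k\equiv0$. Lemma 1 gives $pow\,k\,F\,(Fh)\sqsubseteq pow\,(k+1)\,F\,h$, so $\Psi(h)$ implies $\Psi(Fh)$. Hence $\Psi(YF)$, and taking $k=0$ gives $s(YF)\equiv\bot$. Q.E.D.

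# 4 LCF inside arithmetic

The converse requires a model of LCF whose verification uses very little induction. We present a domain as a sequence of finite posets, in the manner of Plotkin [17], and evaluate each term in every finite model separately.

It is convenient to have variables for infinite sequences. Let $R_1$ be $\mathrm{RCA}_0$, the second-order theory with recursive comprehension and $\Sigma^0_1$ induction. Let $R_2$ add $\Pi^0_2$ induction, let $R_3$ add induction for all formulas, and let $R_4$ be $A_4$. Then $R_i$ and $A_i$ have the same first-order theorems: for $i\le3$, any model of $A_i$ becomes a model of $R_i$ on adding its $\Delta_1$-definable sets [22, section IX.1].

For each type $\sigma$ and *level* $n$, define a finite poset $D^n_\sigma$, ordered by $\le$:

- $D^n_{tr}$ is the flat poset $\{\bot,tt,\mathit{ff}\}$;
- $D^n_\iota$ is the flat poset $\{\bot,0,\ldots,n\}$;
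- $D^n_{\sigma\to\tau}$ consists of all monotone maps from $D^n_\sigma$ to $D^n_\tau$, ordered pointwise.

For $m\le n$, regard $D^m_\sigma$ as a subposet of $D^n_\sigma$. Each element $b$ has a greatest element $\pi_mb$ of $D^m_\sigma$ below it. At function types, $f\in D^m$ is identified with $f\circ\pi_m$, and $\pi_mg$ is $\pi_m\circ g\circ\pi_m$. So for $f\in D^m_{\sigma\to\tau}$ and $g\in D^n_{\sigma\to\tau}$,

$$f\le g\iff\forall a\in D^m_\sigma.\ \forall b\in D^n_\sigma.\ a\le b\Rightarrow f(a)\le g(b).\tag{3}$$

Each level is a model of the typed $\lambda$-calculus. Interpret $Y$ as the least fixed-point operator. Give the other constants their usual meanings, except that $succ\,n$ is $\bot$ at level $n$. The meaning of each constant increases with the level; for $Y$, compare the iterates using (3). Induction on terms, again using (3), shows that the value of any term increases with the level and with the values of its variables. A proof mentions finitely many types and terms, and for these all the data are primitive recursive in $n$.

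An *element* of type $\sigma$ is a sequence $x_0\le x_1\le\cdots$ with $x_n\in D^n_\sigma$. Put

$$x\sqsubseteq y\iff\forall m\,\exists n.\ x_m\le y_n.\tag{4}$$

Quantifiers range over elements. A term denotes the sequence of its values at the successive levels. In particular $(fx)_n=f_n(x_n)$. This interpretation commutes with substitution, so the rules of logic are sound. Each finite $a$ determines an element $\hat a=(\pi_na)_n$.

**Lemma 4.** $R_i$ proves that each axiom of $L_i$ holds in this model. Also $R_1$ proves that (2) holds.

**Proof.** *Basic axioms.* The $\beta$-rule and $Yf\equiv f(Yf)$ hold at each level. The order axioms follow from (3) and (4). An element of $tr$ or $\iota$ is eventually constant, and the axioms for those types hold of the eventual values. At each level, the least fixed point of $C$ is the identity. The appendix treats data types.

For extensionality, suppose $fx\sqsubseteq gx$ for all $x$, and fix $m$. For each $a\in D^m$, taking $x=\hat a$ gives some $n\ge m$ with $f_m(a)\le g_n(a)$. By $\Sigma^0_1$ collection, which $R_1$ proves, one $n$ serves for every $a$. Then $f_m\le g_n$.

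*Park's rule.* Suppose $Fg\sqsubseteq g$, and fix $m$. We prove $\exists n.\,F_m^k(\bot)\le g_n$ by $\Sigma^0_1$ induction on $k$. Given such an $n\ge m$, we have $F_m^{k+1}(\bot)\le F_n(g_n)$, which is below some $g_{n'}$. For $k\ge|D^m|$ the iterate $F_m^k(\bot)$ is $(YF)_m$. So $YF\sqsubseteq g$.

*Approximation.* Suppose $s(YF)$ is defined at level $m$. By the equations for $pow$, a similar $\Sigma^0_1$ induction shows that $F_m^k(\bot)$ is below some level of $pow\,\hat k\,F\,\bot$. Take $k=|D^m|$ and apply $s$.

*Fixed-point induction.* Assume the premises of (1). Let $h^k$ be the element $(F_n^k(\bot))_n$, so that $h^0=\bot$ and $h^{k+1}=Fh^k$. Induction on $k$ gives $\Psi(h^k)$ for all $k$. This induction is always available in $R_3$. If $\Psi$ is a conjunction of inequations, then $\Psi(h^k)$ is $\Pi^0_2$ by (4), so it is available in $R_2$.

It remains to prove, in $R_1$, this property of each admissible formula:

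$$\text{if }\Psi(h^k)\text{ holds for arbitrarily large }k,\text{ then }\Psi(YF)\text{ holds.}$$

Observe that $h^k$ is below $YF$ at every level, and agrees with it at level $m$ once $k\ge|D^m|$. Now follow the construction of $\Psi$.

- For $s\sqsubseteq t$, fix $m$ and choose $k\ge|D^m|$ for which the inequation holds. For some $n$,
$$s(YF)_m=s(h^k)_m\le t(h^k)_n\le t(YF)_n.$$
- For $s\not\sqsubseteq t$ with $h$ not free in $t$, use $s(h^k)\sqsubseteq s(YF)$.
- For $B(t_1,\ldots,t_r)$, it suffices that $t_j(h^k)\equiv t_j(YF)$ for all large $k$. If $t_j(YF)$ is $\bot$ at every level, so is $t_j(h^k)$. Otherwise it is defined at some level $m$. For large $k$ the two agree there, and so are equivalent by flatness.
- Conjunction and universal quantification are immediate. For a disjunction, one of the disjuncts holds for arbitrarily large $k$.

*Limits.* Given a definable chain, consider the elements of $D^m$ that lie below some level of some member. This set contains $\bot$. Any two of its elements lie below a single $y_n$, with $y$ in the chain, and hence below $\pi_my_n$. So the set has a greatest element $u_m$.

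In $R_4$, comprehension supplies the increasing sequence $u$. Each member $x$ has $x_m\le u_m$, and each $u_m$ is below some level of a member. Thus $u$ is the least upper bound. Likewise each $f_m(u_m)$ is below some level of some $fx$, so $f$ preserves the bound. Q.E.D.

**Theorem 1.** $L_i$ and $A_i$ prove the same sentences of first-order arithmetic. For $i=1$ this remains true if (2) is added to $L_1$.

**Proof.** One direction is Lemma 3. For the other, the numbers of the model are, up to $\equiv$, the elements $\hat k$. By $\Sigma^0_1$ induction, the term representing a primitive recursive function denotes that function. So $R_1$ proves that a sentence of arithmetic holds in the model exactly when it is true. Apply Lemma 4. Q.E.D.

# 5 From domain theory to recursion relations

A *first-order program* is an equation $f(x)=t$. The body $t$ is built from $x$, primitive recursive functions, conditionals that test for zero, and calls of $f$. Calls are by value. They may be nested and may occur in tests. Several arguments and mutual recursion are handled by coding, so both of Paulson's normalization functions have this form.

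In LCF the program is $f=YT$, where

$$T=\lambda f\,x.\ \mathbf{if}\ x=x\ \mathbf{then}\ t\ \mathbf{else}\ \bot.$$

In arithmetic it is described by traces. A *trace* is a finite list of pairs $(x_j,y_j)$ in which each $y_j$ can be obtained by evaluating $t$ at $x_j$, answering every call of $f$ from an earlier pair. Being a trace is a primitive recursive property. Let $G(x,y)$ mean that $(x,y)$ occurs in some trace. For a subterm $s$ of $t$, let $s\Downarrow_xy$ mean that $s$ evaluates to $y$ at $x$ when its calls are answered from some trace. Both relations are $\Sigma_1$.

Two traces agree on their common arguments, by induction on the sum of the two positions. Traces can also be concatenated. Hence $G$ and $\Downarrow_x$ are single-valued and obey the expected rules of evaluation. In particular,

$$G(x,y)\iff t\Downarrow_xy\qquad\qquad f(s)\Downarrow_xy\iff\exists z.\ s\Downarrow_xz\wedge G(z,y).$$

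These arguments are constructive and use only quantifier-free induction.

**Lemma 5.** $L_1$ proves that $fx\equiv y\iff G(x,y)$ for all numbers $x$ and $y$.

**Proof.** Using Lemma 2, define a strict term $e$ that searches for a trace containing its argument and returns the recorded result. Then $ex\equiv y$ if and only if $G(x,y)$. Induction on the subterm $s$ shows that $s[e/f]\equiv y$ if and only if $s\Downarrow_xy$. So $Te\equiv e$, and Park's rule gives $f\sqsubseteq e$. This proves the forward direction.

Conversely, fix a trace. Define $b$ recursively so that $b\,0\equiv tt$ and

$$b(j+1)\equiv\mathbf{if}\ b\,j\ \mathbf{then}\ fx_j=y_j\ \mathbf{else}\ \bot$$

within the trace, with $b(j+1)\equiv b\,j$ beyond its end. Suppose $b\,j\equiv tt$. Positive induction on $d$ gives $b(j\dot-d)\equiv tt$, so $f$ agrees with every pair before position $j$. Since $f\equiv Tf$, it agrees with the pair at position $j$ as well, if there is one. Thus $b(j+1)\equiv tt$. By positive induction on $j$, the function $f$ agrees with the whole trace. Q.E.D.

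An occurrence of a subterm in $t$ is *selected at $x$* if, for every conditional having that occurrence in a branch, the test has a value at $x$ that chooses that branch. Define the *recursion relation* by

$$z\prec x\iff\text{some call }f(s)\text{ is selected at }x\text{ and }s\Downarrow_xz.$$

For *norm* this is Paulson's relation. For his nested function, the results of inner calls are hidden by existential quantifiers as in his treatment, with $G$ replacing the assumption that they are normal. No partial function is mentioned. Krauss [10] uses the graph of a function in the same way, and Bove and Capretta [1] give a related construction in type theory.

Heyting arithmetic, HA, *proves $\prec$ well-founded* if it proves

$$(\forall x.\,(\forall z.\,z\prec x\Rightarrow P(z))\Rightarrow P(x))\Rightarrow\forall x.\,P(x)\tag{5}$$

for a new predicate letter $P$, which may occur in inductions.

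We need three standard facts. Peano arithmetic and HA have the same $\Pi_2$ theorems [5]. Each such theorem has a witnessing function in Gödel's T, provably in the finite-type theory $\mathrm{HA}^\omega$. Finally, $\mathrm{HA}^\omega$ is conservative over HA [24].

**Theorem 2.** For a first-order program $f$, the following are equivalent:

1. $L_3$ proves that $f$ is total.
2. HA proves that its recursion relation is well-founded.
3. For some closed term $g$ of Gödel's T, the theory $\mathrm{HA}^\omega$ proves $\forall x.\,G(x,gx)$.

**Proof.** By Lemma 5, Theorem 1 and the facts just quoted, statements 1 and 3 each hold exactly when HA proves $\forall x\exists y.\,G(x,y)$. We show that statement 2 does too.

Assume that sentence and the premise of (5). Consider a pair $(x_j,y_j)$ in a trace. Since $\Downarrow$ is single-valued, the evaluation that justifies this pair makes every call selected at $x_j$. So each $z\prec x_j$ is an earlier argument in the trace. Course-of-values induction on $j$ gives $P(x_j)$. Every $x$ occurs in some trace, so $P$ always holds.

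Conversely, take $P(x)$ in (5) to be $\exists y.\,G(x,y)$. Suppose $P(z)$ holds for all $z\prec x$. Then every subterm selected at $x$ has a value, by induction on the subterm. A conditional has a value because its test does, and the chosen branch is selected. For a call $f(s)$, the value $z$ of $s$ satisfies $z\prec x$, so $P(z)$ supplies the result. The other cases are immediate. In particular $t$ has a value, which gives $P(x)$. Q.E.D.

The term $g$ satisfies the recursion equation of $f$, and it is built by structural recursion of higher type. It is the obviously total variant that Paulson found in his example. Since HA can be interpreted in Martin-Löf's type theory with a universe, the well-foundedness proof can also be carried out there.

# 6 Programs that use higher types

Now let $M$ be any closed term of type $\iota\to\iota$ that mentions no recursive data type. We need to relate its meaning to its evaluation. Plotkin's proof of this connection [18] uses induction on formulas whose complexity grows with the types, and $L_1$ and $L_2$ lack such induction. A measure function will take its place.

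By the basic axioms, $M$ equals an applicative combination of constants and the typed combinators $K$ and $S$. Fix such a combination. Consider the closed applicative terms built from its constants and combinators, from $0$ and $succ$, and from *labelled* copies $Y^k$ of its fixed-point operators. Only finitely many types occur among these terms.

The following first-order program evaluates the codes of those that have type $\iota$ or $tr$. Truth values are coded as $0$ and $1$, and $op$ ranges over $0$, $tt$, $\mathit{ff}$, $succ$, $pred$ and $=$.

$$\begin{aligned}
ev(K\,a\,b\,\vec u)&=ev(a\,\vec u)\\
ev(S\,a\,b\,c\,\vec u)&=ev(a\,c\,(b\,c)\,\vec u)\\
ev(Y\,a\,\vec u)&=ev(a\,(Ya)\,\vec u)\\
ev(Y^{k+1}a\,\vec u)&=ev(a\,(Y^ka)\,\vec u)\\
ev(\mathit{if}\ a\,b\,c\,\vec u)&=\mathbf{if}\ ev(a)=0\ \mathbf{then}\ ev(b\,\vec u)\ \mathbf{else}\ ev(c\,\vec u)\\
ev(op\ a_1\cdots a_r)&=op(ev(a_1),\ldots,ev(a_r))\\
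ev(c)&=ev(c)\qquad\text{otherwise.}
\end{aligned}$$

The last clause covers ill-formed codes and *stuck* terms, those headed by $\bot$ or $Y^0$. No trace contains such an argument. Let $G_M(x,y)$ say that $ev$ returns $y$ on the code of $M\bar x$, where $\bar x$ is the numeral for $x$. The statement that *evaluation of $M$ always terminates* is $\forall x\exists y.\,G_M(x,y)$.

**Lemma 6.** For numbers $x$ and $y$, the logic $L_1$ proves $G_M(x,y)\Rightarrow Mx\equiv y$. With (2) it also proves the converse.

**Proof.** Let $\Theta=\lambda y\,f.\,f(yf)$, and let $Y^k$ denote $pow\,k\,\Theta\,\bot$. Then $Y^0\equiv\bot$ and $Y^{k+1}a\equiv a(Y^ka)$.

For each of the finitely many types $\sigma$, define an interpreter $I_\sigma$ of type $\iota\to\sigma$. It sends the code of a constant to its meaning, and satisfies

$$I_\tau\ulcorner a\,b\urcorner\equiv(I_{\sigma\to\tau}\ulcorner a\urcorner)(I_\sigma\ulcorner b\urcorner).$$

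These simultaneous equations are solved by using $Y$ to eliminate one unknown at a time. Positive induction gives $I_\iota\ulcorner\bar x\urcorner\equiv x$.

Let $J$ be $I_\iota$ on codes of type $\iota$, the coded value of $I_{tr}$ on codes of type $tr$, and $\bot$ elsewhere. The number of arguments in each clause of $ev$ is bounded by the types. A finite case analysis therefore shows that $J$ satisfies the equation for $ev$. Park's rule gives $ev\sqsubseteq J$. By Lemma 5,

$$\text{if a trace gives }c\text{ the value }y,\text{ then }Jc\equiv y.\tag{6}$$

This proves the first claim.

Now suppose $Mx\equiv y$. Since $Y\Theta f$ is a fixed point of $f$, Park's rule gives $Y\sqsubseteq Y\Theta$. Apply (2) to the occurrences of $Y$ in $M$, one at a time. This produces a copy $c$ of $M\bar x$ with every $Y$ labelled and $Jc{\downarrow}$.

Fully labelled terms have a measure, obtained by counting steps inside the term as in Gandy's method [6]. Translate a term $d$ to a simply typed $\lambda$-term $d^\circ$, preserving application and putting

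$$\begin{aligned}
K^\circ&=\lambda a\,b\,\vec u.\ q(a\,\vec u)&S^\circ&=\lambda a\,b\,c\,\vec u.\ q(a\,c\,(b\,c)\,\vec u)\\
(Y^{k+1})^\circ&=\lambda a\,\vec u.\ q(a\,((Y^k)^\circ a)\,\vec u)&\mathit{if}^{\,\circ}&=\lambda a\,b\,c\,\vec u.\ r\,a\,(b\,\vec u)\,(c\,\vec u).
\end{aligned}$$

Here $\vec u$ supplies all remaining arguments, and $q$ and $r$ are fresh variables of suitable types. All other constants are treated as variables. Let $m(d)$ be the size of the $\beta$-normal form of $d^\circ$. The usual proofs of existence and uniqueness of normal forms, by contracting redexes of highest type and by parallel reduction, are primitive recursive. So $I\Sigma_1$ can reason about $m$.

If $d$ is not stuck and its clause contains a call on $d'$, then the normal form of $d'^\circ$ is a proper subterm of that of $d^\circ$. Hence $m(d')<m(d)$. The tree of possible calls from $c$, stopping at stuck terms, is therefore finite and primitive recursive in $c$. By $\Sigma_1$ induction from the leaves, each node either has a value in some trace, or begins a finite descending path in the recursion relation of $ev$ that ends at a stuck term.

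Suppose $c$ begins such a path $c_0,\ldots,c_l$. Then $Jc_j{\downarrow}$ implies $Jc_{j+1}{\downarrow}$. This is because $J$ satisfies the clauses, the operations and tests are strict, and by (6) $J$ chooses the same branches as the path does. Positive induction gives $Jc_l{\downarrow}$. But $J$ is $\bot$ on stuck terms.

So $c$ has a value $y'$. Erasing the labels in its trace gives $G_M(x,y')$, and $y'=y$ by the first claim. Q.E.D.

**Theorem 3.** $L_i$ proves that $M$ is total if and only if $A_i$ proves $\forall x\exists y.\,G_M(x,y)$.

For $i\ge2$, moreover, take any sentence of first-order arithmetic extended with relations $Mx\equiv y$, for any programs $M$. It is provable in $L_i$ if and only if the result of replacing those relations by $G_M(x,y)$ is provable in $A_i$.

**Proof.** If $A_i$ proves termination, Lemma 3 and the first half of Lemma 6 give totality in $L_i$. If $L_i$ proves totality, then $L_i$ with (2) proves termination, and Theorem 1 applies. For $i\ge2$, principle (2) is a theorem, so $Mx\equiv y$ and $G_M(x,y)$ are interchangeable in any sentence. Q.E.D.

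# 7 Scott's logic revisited

Scott's logic [21] has neither quantifiers nor negation. Its assertions are sequents $\Phi\vdash\Psi$ between finite sets of inequations. The proofs above use first-order reasoning freely, so it remains to show that this reasoning can be removed.

Omit the recursive data types. Take the usual structural rules, and all instances of the basic axioms as sequents, with three changes. The axiom $tt\not\sqsubseteq\mathit{ff}$ is dropped. Extensionality and case analysis become the rules

$$\frac{\Phi\vdash sx\sqsubseteq tx}{\Phi\vdash s\sqsubseteq t}\qquad\frac{\Phi,b\equiv tt\vdash\Psi\qquad\Phi,b\equiv\mathit{ff}\vdash\Psi\qquad\Phi,b\equiv\bot\vdash\Psi}{\Phi\vdash\Psi}$$

with $x$ fresh. The calculus $Q_1$ adds Park's rule. The calculus $Q_2$ adds instead

$$\frac{\Phi\vdash\Psi(\bot)\qquad\Phi,\Psi(h)\vdash\Psi(Fh)}{\Phi\vdash\Psi(YF)}$$

with $h$ fresh. Thus $Q_2$ is Scott's logic, in $\lambda$-notation and with our axioms for numbers.

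Call $\Phi$ *consistent* if $\Phi\nvdash tt\sqsubseteq\mathit{ff}$. Because the conditional is monotone, any incorrect inequation between $tt$, $\mathit{ff}$ and $\bot$ yields every inequation. Say that $\Phi$ *refutes* an inequation if adding it to $\Phi$ gives an inconsistent set.

**Fact.** If $\Phi\nvdash s\sqsubseteq t$, then some finite consistent extension of $\Phi$ refutes $s\sqsubseteq t$.

**Proof.** Apply $s$ and $t$ to fresh variables, obtaining terms $a$ and $b$ of type $tr$ or $\iota$. By extensionality $\Phi\nvdash a\sqsubseteq b$, and it suffices to refute this inequation.

At type $tr$, split into cases on $a$ and $b$. In some case $a\sqsubseteq b$ is still underivable. That case is consistent, and the two values it assigns are not in order.

At type $\iota$, split on $a=a$ and $a=b$. Again choose a case in which $a\sqsubseteq b$ is underivable. There $a=a$ is $tt$, since otherwise $a\equiv\bot$. Also $a=b$ is not $tt$, since otherwise $a\equiv b$. Adding $a\sqsubseteq b$ gives $(a=a)\sqsubseteq(a=b)$, which is inconsistent. Q.E.D.

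**Theorem 4.** For $i=1,2$, a sequent $\Phi\vdash\Psi$ is derivable in $Q_i$ if and only if $L_i$, without recursive data types, proves $\bigwedge\Phi\Rightarrow\bigwedge\Psi$.

**Proof.** The rules of $Q_i$ are derived rules of $L_i$. For the converse, suppose the sequent is underivable. We build a countermodel by Henkin's method.

Start with a finite consistent extension of $\Phi$ that refutes a member of $\Psi$. Enumerate the following tasks. Perform them in turn, each time passing from the current finite consistent set $\Gamma$ to a finite consistent extension.

- For a term $b$ of type $tr$, add one of $b\equiv tt$, $b\equiv\mathit{ff}$, $b\equiv\bot$. The cases rule ensures that some choice is consistent.
- For terms $s$ and $t$ of the same function type, if $\Gamma\nvdash s\sqsubseteq t$, refute $sx\sqsubseteq tx$ for a fresh $x$.
- When $i=2$, consider a finite set $\Delta(h)$ of inequations and a term $F$, with $h$ chosen fresh. If $\Gamma\nvdash\Delta(\bot)$, refute a member of $\Delta(\bot)$. Otherwise, if $\Gamma,\Delta(h)\nvdash\Delta(Fh)$, add $\Delta(h)$ and refute a member of $\Delta(Fh)$. In the remaining case $\Gamma\vdash\Delta(YF)$ already.

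Take the terms themselves as the elements of a model, interpreting variables by substitution. Let $s\sqsubseteq t$ hold if it is derivable at some stage. A refuted inequation is false in this model, because every stage is consistent.

The axioms given as sequents hold, and so does $tt\not\sqsubseteq\mathit{ff}$. The three kinds of task secure case analysis, extensionality and (1), with arbitrary terms as parameters. So this is a model of $L_i$ in which $\Phi$ holds and $\Psi$ fails. Q.E.D.

Totality is the sequent $x{\downarrow}\vdash Mx{\downarrow}$. Our proofs of totality from arithmetic use no recursive data types. The first assertion of Theorem 3 therefore holds with $Q_1$ and $Q_2$ in place of $L_1$ and $L_2$.

# 8 Programs that separate the logics

The provably total recursive functions of the four arithmetics are known. For $I\Sigma_1$ they are the primitive recursive functions. For $I\Sigma_2$ they are Péter's multiply recursive functions, which form the fast-growing hierarchy below $\omega^\omega$ [12, 14, 20]. For Peano arithmetic they are the functions definable in T, and for second-order arithmetic those definable in F [7].

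By Theorem 3, a program proved total in $L_i$ computes a function of the corresponding class. Conversely, each function of that class has a $\Sigma_1$ graph that $A_i$ proves total. The search of Lemma 2 gives a program for it, and $L_i$ proves this program total by Lemma 3. This completes the proof of the Main Theorem.

Ackermann's function separates the first two logics. Its usual termination proof is an induction on a $\Pi_2$ formula, so $Q_2$ proves it total. It is not primitive recursive, so $L_1$ cannot prove any program for it total. Hence *fixed-point induction cannot be derived from Park's rule*, even with quantifiers and higher types.

The next program separates $L_2$ from $L_3$. The iterator is used at three different types.

**fun** $it\ f\ x\ 0=f\,x\ \mid\ it\ f\ x\ (n+1)=f(it\ f\ x\ n)$;

**fun** $A\ g\ n=it\ g\ n\ n$;

**fun** $B\ p\ g\ n=(it\ p\ g\ n)\ n$;

**fun** $H\ n=(it\ B\ A\ n)\ succ\ n$;

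The only recursion is structural. Call a function total if it takes total arguments to total results. Induction on $n$ shows in $L_3$ that each instance of $it$ is total, and hence so is $H$.

Let $F_\alpha$ be the fast-growing hierarchy, with $F_0=succ$ and $F_{\alpha+1}(n)=F_\alpha^{\,n+1}(n)$. Then $A$ takes $F_\alpha$ to $F_{\alpha+1}$. By induction on $k$, the functional $B^kA$ takes $F_\alpha$ to $F_{\alpha+\omega^k}$ whenever $\alpha$ is a multiple of $\omega^k$. So

$$H(n)=F_{\omega^{n+1}}(n)=F_{\omega^\omega}(n).$$

This function eventually dominates every multiply recursive function [12]. Hence *Scott's logic cannot prove that $H$ is total*, nor that any other program for the same function is. In particular $L_3$ is not conservative over $Q_2$.

Rapid growth is not needed for a separation. Given a formal theory $U$, consider

$$f(x)=\mathbf{if}\ x\text{ codes a proof of a contradiction in }U\ \mathbf{then}\ f(x)\ \mathbf{else}\ 0.$$

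Its termination is equivalent in $I\Sigma_1$ to the consistency of $U$. Each $A_{i+1}$ proves the consistency of $A_i$. By Gödel's theorem, taking $U=A_i$ therefore separates $L_{i+1}$ from $L_i$.

Second-order arithmetic also proves the consistency of Martin-Löf's type theory with a universe and well-founded trees [19]. With that theory as $U$, the logic $L_4$ proves $f$ total, while $U$ cannot prove its recursion relation well-founded.

# 9 Conclusions

Paulson's two examples reflect a general fact. Every termination proof in $L_3$ for a first-order program has a constructive counterpart using the recursion relation, and yields a structurally recursive variant. Nested calls make no difference. The second part of Theorem 3 reaches beyond termination. It covers the equivalence of two programs, as in a statement of compiler correctness, and properties of streams represented as functions on numbers.

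The strength of these logics comes from the formulas to which their schemes apply. Definedness expresses a $\Sigma_1$ property and an inequation between functions expresses a $\Pi_2$ property, while an admissible formula can express any arithmetical property. Adding lazy or reflexive domains changes none of the bounds. Limits of arbitrary definable chains do increase the strength, because they amount to comprehension.

The results concern what can be proved. They give no bound on the length of a translated proof, and the translation need not preserve its shape as neatly as it does for *norm*.

# Appendix: recursive data types

A declaration introduces a type $E$ with finitely many constructors $c_j$. Each constructor argument is marked strict or lazy. Its type is built by $\to$ from $E$ and earlier types, and $E$ may occur on either side of an arrow. This covers conditional expressions, lazy lists and domains for the untyped $\lambda$-calculus. The *flat* types are $tr$, $\iota$, and each $E$ whose constructor arguments are all strict and have type $E$ or an earlier flat type.

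The declaration adds the constructors, a constant $case$ for each result type, and these axioms:

- $c_j\vec x\equiv\bot$ if and only if some strict argument is $\bot$.
- If $c_j\vec x\not\equiv\bot$, then $c_j\vec x\sqsubseteq c_l\vec y$ if and only if $j=l$ and $\vec x\sqsubseteq\vec y$ componentwise.
- Every element is $\bot$ or has the form $c_j\vec x$.
- $case\,\bot\,\vec f\equiv\bot$, and $case\,(c_j\vec x)\,\vec f\equiv f_j\vec x$ when $c_j\vec x\not\equiv\bot$.
- $Y\,copy\equiv\lambda x.x$.

Here $copy\,h$ uses $case$ to take its argument apart, applies $\sigma[h]$ to each component of type $\sigma$, and restores the constructor. The map $\sigma[h]$ is $h$ at $E$ and the identity at other atomic types. At function types, $(\sigma\to\tau)[h]\,g=\tau[h]\circ g\circ\sigma[h]$.

To extend the model, let $D^0_E=\{\bot\}$. Let $D^{n+1}_E$ consist of $\bot$ and the tuples $c_j(\vec a)$, with components from level $n$ and no strict component equal to $\bot$. Order tuples having the same constructor componentwise. Read $c_j(\vec a)$ as $\bot$ when a strict component is $\bot$. Then $\pi_{m+1}c_j(\vec a)=c_j(\pi_m\vec a)$. For a flat type, each of these posets is flat.

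At level $n$, a constructor sends $\vec a$ to $\pi_nc_j(\vec a)$, and $case$ has its evident meaning. Both increase with the level. We verify the axioms in $R_1$.

For $n>0$ we have

$$c_j(\vec x_{n-1})\le(c_j\vec x)_n\le c_j(\vec x_n),$$

which gives the first two axioms. An element other than $\bot$ is eventually $c_j(\vec a_n)$ for a fixed $j$ and increasing $\vec a_n$. These components, padded initially with $\bot$, witness the third axiom. For the fourth, at all large levels $n$ the left side is $(f_j)_n(\pi_{n-1}\vec x_n)$. This lies between levels $n-1$ and $n$ of $f_j\vec x$.

For the last axiom, work at a fixed level $n$. If $k<n$ and $h\ge\pi_k$, then $\sigma[h]\ge\pi_k$ by induction on $\sigma$, and so $copy\,h\ge\pi_{k+1}$. On $E$ the map $\pi_0$ is $\bot$ and $\pi_n$ is the identity. Thus the $n$th iterate of $copy$ from $\bot$ is at least the identity. The identity is itself a fixed point, so it is the least one. Q.E.D.

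# References

[1] A. Bove and V. Capretta, Modelling general recursion in type theory, *Mathematical Structures in Computer Science* 15 (2005).

[2] R. S. Boyer and J S. Moore, *A Computational Logic*, Academic Press, 1979.

[3] Z. Ésik, Completeness of Park induction, *Theoretical Computer Science* 177 (1997).

[4] S. Feferman, Logics for termination and correctness of functional programs, in *Logic from Computer Science*, Springer, 1992; part II in *Proof Theory*, Cambridge University Press, 1992.

[5] H. Friedman, Classically and intuitionistically provably recursive functions, in *Higher Set Theory*, Springer LNM 669, 1978.

[6] R. O. Gandy, Proofs of strong normalization, in *To H. B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism*, Academic Press, 1980.

[7] J.-Y. Girard, Y. Lafont and P. Taylor, *Proofs and Types*, Cambridge University Press, 1989.

[8] M. J. C. Gordon, R. Milner and C. P. Wadsworth, *Edinburgh LCF*, Springer LNCS 78, 1979.

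[9] R. Kahle and T. Studer, Formalizing non-termination of recursive programs, *Journal of Logic and Algebraic Programming* 49 (2001).

[10] A. Krauss, Partial and nested recursive function definitions in higher-order logic, *Journal of Automated Reasoning* 44 (2010).

[11] D. Leivant, Global semantic typing for inductive and coinductive computing, arXiv:1312.6323.

[12] M. H. Löb and S. S. Wainer, Hierarchies of number-theoretic functions I, II, *Archiv für mathematische Logik und Grundlagenforschung* 13 (1970).

[13] D. Park, Fixpoint induction and proofs of program properties, *Machine Intelligence* 5 (1969).

[14] C. Parsons, On $n$-quantifier induction, *Journal of Symbolic Logic* 37 (1972).

[15] L. C. Paulson, Proving termination of normalization functions for conditional expressions, *Journal of Automated Reasoning* 2 (1986); arXiv:cs/9301103.

[16] L. C. Paulson, *Logic and Computation: Interactive Proof with Cambridge LCF*, Cambridge University Press, 1987.

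[17] G. D. Plotkin, A powerdomain construction, *SIAM Journal on Computing* 5 (1976).

[18] G. D. Plotkin, LCF considered as a programming language, *Theoretical Computer Science* 5 (1977).

[19] M. Rathjen, The constructive Hilbert program and the limits of Martin-Löf type theory, *Synthese* 147 (2005).

[20] H. Schwichtenberg and S. S. Wainer, *Proofs and Computations*, Cambridge University Press, 2012.

[21] D. S. Scott, A type-theoretical alternative to ISWIM, CUCH, OWHY (written 1969), *Theoretical Computer Science* 121 (1993).

[22] S. G. Simpson, *Subsystems of Second Order Arithmetic*, second edition, Cambridge University Press, 2009.

[23] R. F. Stärk, Why the constant 'undefined'? Logics of partial terms for strict and non-strict functional programming languages, *Journal of Functional Programming* 8 (1998).

[24] A. S. Troelstra (editor), *Metamathematical Investigation of Intuitionistic Arithmetic and Analysis*, Springer LNM 344, 1973.
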